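# A Gap Theorem for Coresets of Semialgebraic Families

Claude

*Autonomous unpublished manuscript*

> "It has long been an axiom of mine that the little things are infinitely the most important."
>
> – A Case of Identity, Arthur Conan Doyle

**Abstract**

Fix a continuous semialgebraic family $\mathcal F$ of non-negative functions on $\mathbb R^d$, and consider sets of points with $b$-bit coordinates. We show that exactly one of two things happens. Either $\mathcal F$ contains a *spike*, an arbitrarily narrow peak that slides along a curve, and then some inputs require $(1/2)$-coresets of size $2^{\Omega(b)}$. Or it does not, and then every input has an $\varepsilon$-coreset of size $\varepsilon^{-2}2^{O(\sqrt{b\log b})}$. The constants depend on $\mathcal F$.

The exponent $\sqrt{b\log b}$ is optimal: it is attained by the translates of a single function on $\mathbb R^3$. For families defined over the rationals, it is decidable which of the two cases holds.

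## 1 Introduction

We study which families of functions can be summed from a small subset of the data, when the data has finite precision.

**Problem 1.1** A point of $\mathbb R^d$ is a *$b$-bit point* if its coordinates are integer multiples of $2^{-b}$ in $[-2^b,2^b]$. Let $\mathcal F$ be a family of non-negative functions on $\mathbb R^d$. An *$\varepsilon$-coreset* of a finite set $P$ is a subset $\mathcal S\subseteq P$, with non-negative weights $w$, such that
$$\forall f\in\mathcal F,\qquad |f(\mathcal S)-f(P)|\le\varepsilon f(P),$$
where $f(P)=\sum_{p\in P}f(p)$ and $f(\mathcal S)=\sum_{p\in\mathcal S}w(p)f(p)$. Let $N_{\mathcal F}(b,\varepsilon)$ be the least size that suffices for every set of $b$-bit points. For which families is it small?

Har-Peled [Har06] proposed classifying families by their coreset size, and did so for several families on the line. Monotone functions, concave functions, and the costs of $k$ weighted centers or $k$ lines have polylogarithmic coresets (see also [FFS06, FS12]). Functions that rise and then fall have no proper coreset. He left the extension to higher dimensions open.

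In higher dimensions precision matters. Covering by two slabs in $\mathbb R^3$ has no small coreset on arbitrary real inputs [Har04]. On a polynomial grid, however, fitting a fixed number of flats of fixed dimension has polylogarithmic coresets [EV05, VX12a, VX12b, TWZ⁺22]. Other losses are defeated by points in convex position [MSSW18]. Each of these results uses the geometry of its own problem. The general tools bound the coreset size by total sensitivity [LS10, FL11] or, for Boolean functions, by non-redundancy [BG25, LMW26]. They leave open when these quantities are small, and which growth rates they can have.

We consider all *semialgebraic* families, that is, those described by finitely many polynomial inequalities. They include the costs of fitting a fixed number of points, flats, segments, spheres or algebraic surfaces of bounded degree, as well as piecewise polynomial losses. For a fixed continuous semialgebraic family, in any fixed dimension, we prove the following.

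- If $\mathcal F$ has a spike (Definition 2.1), then $N_{\mathcal F}(b,1/2)=2^{\Theta(b)}$ (Theorem 3.4).
- Otherwise, $N_{\mathcal F}(b,\varepsilon)\le\varepsilon^{-2}2^{O(\sqrt{b\log b})}$ (Theorem 5.6). This is the main result.
- There is such a family on $\mathbb R^3$ with $N_{\mathcal F}(b,1/2)=2^{\Theta(\sqrt{b\log b})}$ (Theorem 6.3).
- For families defined over $\mathbb Q$, having a spike is decidable (Theorem 7.1).

Thus the rise-and-fall example of [Har06, Lemma 3.4], drawn along a curve, is the only obstruction to subpolynomial coresets. For $n$ points of $O(\log n)$ bits and constant $\varepsilon\le1/2$, either some inputs do not allow discarding even one point, or $2^{O(\sqrt{\log n\log\log n})}$ points always suffice. For particular families, such as flats, the known polylogarithmic bounds remain better. The third result shows that they do not extend to all families without spikes. We are not aware of an earlier criterion of this generality for bounded precision, or of an earlier semialgebraic family with this intermediate growth.

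Our approach is to turn a bad input into a spike. A bad input contains many points that can each be singled out by a function. We zoom in on a subset that is not concentrated near any low-degree surface. There we find two points that look alike at every scale, and join them by a nearly straight curve. Either the level sets of the functions bend, which yields a spike directly, or the peak can be slid along this curve.

Section 2 has the definitions, and Section 3 relates coresets to isolated sets. Section 4 proves two geometric lemmas, which Section 5 uses for the upper bound. Section 6 gives the matching example, and Section 7 the decision procedure. Open problems appear in Section 8.

## 2 Preliminaries

A *semialgebraic family* is $\mathcal F=\{f(\cdot,y)\mid y\in\mathcal Q\}$, where $\mathcal Q$ is a semialgebraic set and $f:\mathbb R^d\times\mathcal Q\to[0,\infty)$ is a semialgebraic function. It is *continuous* if $f$ is. Hidden constants may depend on $f$. Logarithms are binary, $b\ge2$, and $0<\varepsilon\le 1/2$.

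We use the following standard facts, valid over every real closed field [BCR98, vdD98]. "Connected" always means semialgebraically connected, and *Nash* means smooth and semialgebraic.

- Quantifier elimination, the transfer principle, and semialgebraic choice.
- Cylindrical decomposition into Nash cells, and uniform bounds on the number of components in a semialgebraic family of sets.
- A Nash function on a cell that vanishes on a non-empty open subset vanishes identically.
- The set $\operatorname{cl}(E)\setminus E$ has smaller dimension than $E$. Removing a set of codimension at least two does not disconnect a connected open set.

Also, a real semialgebraic function of $T$ is eventually zero, or eventually has absolute value between $T^{-O(1)}$ and $T^{O(1)}$.

**Definition 2.1 (Spike.)** A *$T$-spike* is a semialgebraic map $s\mapsto(x(s),y(s))$ from $[0,1]$ to $\mathbb R^d\times\mathcal Q$ such that
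$$f\bigl(x(t),y(t)\bigr)>T\cdot f\bigl(x(s),y(t)\bigr)\qquad\text{whenever } |s-t|\ge1/T.$$
The family *has a spike* if it has a $T$-spike for every $T\ge2$, depending semialgebraically on $T$.

For example, the distance to two segments has a spike: take $x(s)=s$ and the segments $[-1,t-1/T]$ and $[t+1/T,2]$. So does the hinge loss in the plane: take $x(s)=(s,s^2)$ and the function $\max(0,T^{-2}-x_2+2tx_1-t^2)$.

**Observation 2.2** *Let $\mathcal R$ be a real closed extension of the ordered field generated by the coefficients of $f$. If there is a $T$-spike over $\mathcal R$ with $T$ larger than every integer, then $\mathcal F$ has a spike.*

Indeed, this spike is defined by a formula with finitely many parameters. For every integer $n\ge2$, some values of the parameters give an $n$-spike over $\mathcal R$, and hence some do over $\mathbb R$. So suitable real parameters exist for every $T\ge2$, and they can be chosen semialgebraically.

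**Observation 2.3** *Given finitely many semialgebraic functions of $(T,s)\in[2,\infty)\times[0,1]$, there are closed intervals $I_T\subseteq[0,1]$ of a fixed length $c>0$, semialgebraic in $T$, with the following property. On $I_T$ each function is $C^1$ in $s$, and both it and its derivative are monotone and of constant sign.*

This holds because, for each $T$, a bounded number of points cuts $[0,1]$ into intervals with this property.

## 3 Isolated sets

**Definition 3.1** A set $P$ is *$C$-isolated* if for every $q\in P$ there is $f_q\in\mathcal F$ with $f_q(q)>Cf_q(p)$ for all $p\in P\setminus\{q\}$.

This is a real-valued version of non-redundancy [BG25]. It controls the coreset size from both sides.

**Lemma 3.2** *If $P$ has $n\ge2$ points and is $6n$-isolated, then every $(1/2)$-coreset of $P$ contains all of $P$.*

*Proof:* Scale so that $f_q(q)=1$. Then $1\le f_q(P)\le7/6$, so every weight in the coreset $\mathcal S$ is at most $(3/2)(7/6)<2$. If $q\notin\mathcal S$ then $f_q(\mathcal S)\le 2n/(6n)<f_q(P)/2$, a contradiction. ■

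For the converse we peel off points, as Varadarajan and Xiao [VX12a] do, and then use sensitivity sampling [LS10, FL11].

**Lemma 3.3** *Let $\mathcal F$ be semialgebraic, $C\ge1$, and $m,n\ge2$. If a set $P$ of $n$ points has no $C$-isolated subset of size $m$, then it has an $\varepsilon$-coreset of size $O(\varepsilon^{-2}C^2m^4\log^2n)$.*

*Proof:* Let $Q\subseteq P$ have $j\ge m$ points. Every $m$-subset $R\subseteq Q$ has a *dominated* point $q$, one with $f(q)\le C\max_{p\in R\setminus\{q\}}f(p)$ for all $f\in\mathcal F$. By averaging, some $q\in Q$ is dominated in at least a $1/m$ fraction of the $m$-subsets containing it. Taking expectations over these subsets gives, for every $f$,
$$\frac{f(q)}m\le C\,\frac{m-1}{j-1}f(Q)\le\frac{Cm}{j}f(P).$$
Starting with $Q=P$, set $\sigma(q)=Cm^2/j$, remove $q$, and repeat. Set $\sigma=1$ on the points that remain. Then $f(p)\le\sigma(p)f(P)$ always, and $\mathfrak S=\sum_p\sigma(p)=O(Cm^2\log n)$.

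The ranges $\{p\mid f(p)\ge\tau\sigma(p)\}$ are semialgebraic in $(p,\sigma(p))$, so they have bounded VC dimension. A sample $\mathcal S$ of size $O(\mathfrak S^2/\varepsilon^2)$ from the distribution $\sigma/\mathfrak S$ therefore approximates all their measures within $\varepsilon/\mathfrak S$, with constant probability [LLS01]. If $f(P)>0$, the function $f(p)/(\sigma(p)f(P))$ takes values in $[0,1]$ and has mean $1/\mathfrak S$. Integrating over its level sets shows that its sample mean is $(1\pm\varepsilon)/\mathfrak S$. So the weights $\mathfrak S/(|\mathcal S|\sigma(p))$ give a coreset. ■

**Theorem 3.4** *Let $\mathcal F$ be a continuous semialgebraic family with a spike. For every $n\ge2$ there is a set of $n$ points of $O(\log n)$ bits, all of which belong to every $(1/2)$-coreset. In particular, $N_{\mathcal F}(b,1/2)=2^{\Theta(b)}$.*

*Proof:* Apply Observation 2.3 to the coordinates of $x$ and $y$. On $I_T$, the function $f_0(t)=f(x(t),y(t))$ is positive and continuous. By compactness there is $r\in(0,1)$ such that, for $s,t\in I_T$, we have $\|x(s)\|\le1/r$ and
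$$\|p-x(s)\|\le r\quad\Longrightarrow\quad|f(p,y(t))-f(x(s),y(t))|\le f_0(t)/T.$$
Choose $r$ semialgebraically in $T$, so that $r\ge T^{-O(1)}$ for large $T$.

Let $T=n/\min(c,1/24)$. Pick $n$ parameters in $I_T$ at spacing $1/T$, and round each $x(s_i)$ to an $O(\log n)$-bit point $p_i$ within distance $r$. Then $f(p_j,y(s_j))\ge f_0(s_j)/2$, while $f(p_i,y(s_j))<2f_0(s_j)/T$ for $i\ne j$. So the points are distinct and $6n$-isolated, and Lemma 3.2 applies. Finally, there are only $2^{O(b)}$ points of $b$ bits. ■

## 4 Two geometric lemmas

### 4.1 Spreading a point set

Fix $D\ge1$, and let $\phi(x)$ be the vector of all monomials of degree at most $D$ in $x\in\mathbb R^d$.

**Lemma 4.1** *There are constants $c_0,B_0$ with the following property. Let $P$ be a non-empty set of $b$-bit points, $B_0\le B\le2^b$, and $0<\delta<1$. Then there are a subset $P'\subseteq P$ with $|P'|\ge\delta^{c_0b/\log B}|P|$, and a linear isomorphism $\Lambda$ from $V=\operatorname{span}\phi(P')$ to some $\mathbb R^M$, such that:*

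*(i) $\Lambda\phi(P')\subseteq[-1,1]^M$;*

*(ii) for every unit vector $a$, fewer than $\delta|P'|$ points of $P'$ satisfy $|\langle\Lambda\phi(p),a\rangle|\le1/B$.*

*Proof:* The vectors $2^{Db}\phi(p)$ are integral, with entries $2^{O(b)}$. If those of the current set have rank $M$, let its *volume* be the largest volume of a parallelepiped spanned by $M$ of them. The squared volume is a positive integer, so the volume lies in $[1,2^{O(b)}]$.

Let $\Lambda$ give coordinates with respect to the vectors $\phi(p)$ of a maximizing basis. Cramer's rule gives (i). If (ii) fails for some $a$, keep only the points with $|\langle\Lambda\phi(p),a\rangle|\le1/B$. The matrix formed by the images of any $M$ of them has one singular value at most $\sqrt M/B$, and the others at most $M$. Thus either the rank drops, or the volume shrinks by a factor of at least $B/M^M\ge\sqrt B$. The process stops after $O(b/\log B)$ steps, each keeping at least a $\delta$ fraction of the points. ■

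### 4.2 Nearly straight paths

Let $\mathbb F\subseteq\Bbbk$ be real closed fields. Two points of $\Bbbk^n$ are *alike* over $\mathbb F$ if they belong to the same semialgebraic sets defined over $\mathbb F$; that is, they have the same type. Maps defined over $\mathbb F$ send alike points to alike points.

We say that $\mathbb F$ *has all scales* if every positive element of $\Bbbk$ lies in $[\rho,2\rho]$ for some $\rho\in\mathbb F$. Using rational multiples of $\rho$, every vector over $\Bbbk$ can then be approximated by one over $\mathbb F$, to any positive rational relative error.

The next lemma is a relative of the decompositions of Kurdyka and Orro [KO97], in which inner and Euclidean distances nearly agree.

**Lemma 4.2** *Suppose that $\mathbb F$ has all scales, that $v,v'\in\Bbbk^n$ are alike over $\mathbb F$, and that $E\ni v$ is semialgebraic over $\mathbb F$. For every rational $\epsilon>0$ there is a Nash path $\pi:[0,1]\to E$ from $v$ to $v'$ with*
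$$\|\dot\pi(s)-(v'-v)\|\le\epsilon\|v'-v\|\qquad\text{for all }s.$$

*Proof:* We use induction on $n$; if $v=v'$ the constant path works. We may always replace $E$ by a subset defined over $\mathbb F$ that contains $v$, since it then contains $v'$. Let $\epsilon'>0$ be a sufficiently small rational.

*Case 1: $v$ lies in a set of dimension $e<n$ defined over $\mathbb F$.* Take $e$ minimal, and shrink $E$ to a Nash cell of dimension $e$. Choose the $e$ coordinates that give the largest minor of a basis of the tangent space at $v$. The projection to these coordinates is finite-to-one where this minor is non-zero. By cell decomposition and the minimality of $e$, we can shrink $E$ to the graph of a Nash map $\psi$ over an open set $E'\subseteq\Bbbk^e$.

By Cramer's rule, the entries of $D\psi$ at the projection of $v$ lie in $[-1,1]$. Shrink $E'$ so that $D\psi$ stays within $\epsilon'$ of a fixed rational matrix. Join the projections of $v$ and $v'$ in $E'$ by induction, with error $\epsilon'$, and lift the path to the graph. Its derivative stays within $O(\epsilon')\|v'-v\|$ of a constant vector. By the mean value theorem, so does $v'-v$.

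*Case 2: otherwise.* Now $v$ is interior to $E$. Let $r$ be its distance to $\partial E$. If $\partial E$ is empty or $\|v'-v\|<r$, use the segment.

If not, let $w,w'\in\partial E$ be the images of $v,v'$ under a nearest-point map defined over $\mathbb F$. Pick $z\in\mathbb F^n$ with $\|v-w-z\|\le\epsilon'\|z\|$, so that $\|z\|=(1+O(\epsilon'))r$. The same inequality holds for $v'$ and $w'$. The points $\tilde v=w+z$ and $\tilde v'=w'+z$ are alike, and belong to
$$\tilde E=\{x\in\partial E+z\mid\text{the ball of radius }\|z\|/2\text{ around }x\text{ lies in }E\}.$$
This set has dimension less than $n$, so Case 1 joins them by a path $\tilde\pi$ in $\tilde E$, with error $\epsilon'$. The path
$$\pi(s)=\tilde\pi(s)+(1-s)(v-\tilde v)+s(v'-\tilde v')$$
stays in $E$. Moreover, $\dot\pi-(v'-v)=\dot{\tilde\pi}-(\tilde v'-\tilde v)$ has norm at most $\epsilon'(\|v'-v\|+2\epsilon'\|z\|)\le2\epsilon'\|v'-v\|$. ■

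## 5 Coresets for families without spikes

For an integer $K\ge1$, consider the following statement.

> $(\Phi_K)$ For all integers $b\ge2$ and $\log b\le\beta\le b$, every $2^{K\beta}$-isolated set of $b$-bit points has at most $b^{Kb/\beta}$ points.

**Proposition 5.1** *If a semialgebraic family has no spike, then $\Phi_K$ holds for some $K$.*

The proof occupies Sections 5.1–5.4. We assume that every $\Phi_K$ fails, and construct a spike.

### 5.1 Passing to a limit

We work in a non-principal ultrapower, whose reals form a real closed field $\mathcal R$. A number is *infinite* if it exceeds every ordinary integer, and *infinitesimal* if its absolute value is below every positive rational. Finite combinatorics, including Lemma 4.1, applies to internal sets. We also use *overspill*: an internal property of all ordinary positive integers holds for some infinite integer.

The statement $\Phi_K$ fails for some infinite $K$. Let $b,\beta,P$ witness this, and set
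$$B=2^\beta,\qquad\kappa=\lfloor K^{1/3}\rfloor,\qquad\delta=b^{-\kappa^2},\qquad\theta=B^{-\kappa}.$$
Since $|P|>2^K$, both $b$ and $B\ge b$ are infinite. Each $p\in P$ has a parameter $y_p$ with $f(p,y_p)>B^Kf(q,y_p)$ for all $q\ne p$.

There are polynomials $Q_1,\dots,Q_r$ in $(x,y,\tau)$, of degree at most some $D\ge1$, and a set $\Sigma$ of sign vectors, such that for $y\in\mathcal Q$,
$$f(x,y)\ge\tau\iff\bigl(\operatorname{sign}Q_j(x,y,\tau)\bigr)_j\in\Sigma.$$
Replace $P$ by the subset given by Lemma 4.1. As $K\ge c_0\kappa^2+1$, at least two points remain. Hence $M\ge2$, and (ii) gives $\delta|P|>1$.

Put $\hat u(x)=\Lambda\phi(x)$ and $\mathcal X=\{x\in\mathcal R^d\mid\phi(x)\in V,\ \hat u(x)\in[-1,1]^M\}$. For $x\in\mathcal X$ we can write
$$Q_j(x,y,\tau)=\Bigl\langle\hat u(x),\ \sum_{i=0}^D\tau^i\ell_{ji}(y)\Bigr\rangle,$$
with polynomial maps $\ell_{ji}$. Let $\hat a_j(y,\tau)$ be the second vector divided by its length, or $0$ if that vector is $0$. Call $(y,\tau)$ *flat* if $\tau>0$ and $\|\hat a_j(y,\tau)-\hat a_j(y,\theta\tau)\|\le4D\theta$ for all $j$.

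For every $p\in P$ there is $\tau_p$ such that $(y_p,\tau_p)$ is flat and
$$f(q,y_p)<\tau_p\le f(p,y_p)\qquad\text{for all }q\in P\setminus\{p\}.\tag{1}$$
To see this, let $f_0=f(p,y_p)$. There are at most $rD^2$ values $\tau>0$ at which two non-zero terms of one sum $\sum_i\tau^i\ell_{ji}(y_p)$ have equal length. So for some $0\le l\le rD^2$, the interval $(f_0\theta^{3l+3},f_0\theta^{3l})$ contains none of them. Take $\tau_p=f_0\theta^{3l+1}$. At both $\tau_p$ and $\theta\tau_p$, the same term of each non-zero sum is at least $1/\theta$ times longer than each other term. This gives flatness, and (1) holds because $K>(3l+1)\kappa$.

On a subset $P_0\subseteq P$ of density at least $2^{-r}$, the set $J=\{j\mid\hat a_j(y_p,\tau_p)\ne0\}$ is the same. Let $\mathcal Y$ be the set of flat pairs with this index set, and write $\hat a=(\hat a_j)_{j\in J}$.

**Residues.** Let $\mathcal O$ be the ring of elements of $\mathcal R$ bounded in absolute value by an ordinary power of $B$. Its maximal ideal $\mathfrak m$ contains $\theta$. The field $\Bbbk=\mathcal O/\mathfrak m$ is real closed, and can be identified with a subfield of $\mathcal O$ [vdDL95]. A bar denotes the residue. Note that $\bar b\in\Bbbk$ is infinite. We need two facts.

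(R1) If $E\subseteq[-1,1]^n$ is semialgebraic over $\mathcal R$, then its residue $\bar E\subseteq\Bbbk^n$ is semialgebraic [vdD97]. It is also closed. Indeed, a point in the closure of $\bar E$ has its distance to $E$ in $\mathfrak m$, and this distance is attained up to an additive $\theta$.

(R2) A continuous semialgebraic map over $\Bbbk$, on an open set or a closed interval, extends to $\mathcal R$. The extension commutes with residues at points whose residue lies in the domain. This follows by transferring the definition of continuity.

Let $\mathsf U$, $\mathsf A$ and $\mathsf H$ be the residues of $\hat u(\mathcal X)$, $\hat a(\mathcal Y)$ and
$$\mathcal H=\{(\hat u(x),\hat a(y,\tau))\mid x\in\mathcal X,\ (y,\tau)\in\mathcal Y,\ f(x,y)\ge\tau\}.$$
Let $\Pi(u,a)=\prod_{j\in J}\langle u,a_j\rangle$. A pair $(u,a)\in\mathsf U\times\mathsf A$ with $\Pi(u,a)\ne0$ is *high* if it lies in $\mathsf H$, and *low* otherwise. Pairs with $\Pi=0$ are neither, though they may lie in $\mathsf H$.

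Suppose $\Pi(u,a)\ne0$, and let $x,y,\tau$ be any lift of the pair. The signs of the $Q_j(x,y,\tau)$ are those of the $\langle u,a_j\rangle$, and zero for $j\notin J$. By flatness, the signs at $\theta\tau$ are the same. So these signs decide whether the pair is high or low, both conditions are open, and
$$\text{every lift of a low pair satisfies }f(x,y)<\theta\tau.\tag{2}$$

**Lemma 5.2** *Let $T\in\Bbbk$ be infinite. Let $(u(s),a(s))$, $s\in[0,1]$, be a continuous semialgebraic path in $\mathsf H$, such that $(u(s),a(t))$ is low whenever $|s-t|\ge1/T$. Then $\mathcal F$ has a spike.*

*Proof:* Extend the path to $\mathcal R$. By (R2), the distance from its value at $s$ to $\mathcal H$ lies in $\mathfrak m$. Choose $x(s),y(s),\tau(s)$ semialgebraically, giving a point of $\mathcal H$ that attains this distance up to $\theta$. That point has residue $(u(\bar s),a(\bar s))$. If $|s-t|\ge1/T$ then $|\bar s-\bar t|\ge1/T$, and (2) gives
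$$f(x(s),y(t))<\theta\tau(t)\le\theta f(x(t),y(t)).$$
Since $\theta<1/T$, Observation 2.2 applies. ■

### 5.2 Large subsets

For $p\in P_0$, let $\hat z_p=(\hat u(p),\hat a(y_p,\tau_p))$. Its residue $z_p=(u_p,a_p)$ lies in $\mathsf H$, by (1). An internal set $L\subseteq P_0$ is *large* if $|L|\ge b^{-n\kappa}|P|$ for some ordinary integer $n$. In that case $\delta|P|/|L|$ is infinitesimal.

**Lemma 5.3** *Every large set $L$ has a point $p$ and a large subset $L'$ such that $(u_p,a_q)$ and $(u_q,a_p)$ are low for all $q\in L'$.*

*Proof:* Call an ordered pair $(p,q)$ bad if $q=p$, or if $|\langle\hat u(q),\hat a_j(y_p,\tau_p)\rangle|\le1/B$ for some $j\in J$. By Lemma 4.1, each $p$ is first in at most $(r+1)\delta|P|$ bad pairs. So some $p\in L$ occurs in at most $2(r+1)\delta|P|<|L|/2$ bad pairs within $L$. Let $L'$ consist of the points that form no bad pair with $p$. Both residue pairs then have $\Pi\ne0$, and they are low by (1). ■

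**Lemma 5.4** *Given a large set and a finite tuple $\omega$ in $\Bbbk$, there are a real closed field $\mathbb F\subseteq\Bbbk$, containing $\omega$ and having all scales, and a large subset whose points $z_p$ are alike over $\mathbb F$.*

*Proof:* Let $\mathbb F$ be the real closure of the field generated by $\omega$ and by the residues of those powers $2^j$ that are units of $\mathcal O$. Here $j$ ranges over the integers of the ultrapower. This field has all scales, and the relevant exponents satisfy $|j|\le b^2$.

For an integer $\nu$, classify the points $p$ by the signs of all the numbers
$$R(\hat z_p,\omega,2^{j_1},\dots,2^{j_\nu}),$$
where $|j_i|\le b^2$, and $R$ is an integer polynomial with degree and coefficients bounded by $\nu$. For ordinary $\nu$, these are $b^{O(1)}$ polynomials of bounded degree in the boundedly many coordinates of $\hat z_p$. They have $b^{O(1)}\le b^\kappa$ sign patterns [War68]. By overspill, there are at most $b^\kappa$ classes for some infinite $\nu$. Keep the largest class within the given set.

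An element of $\mathcal O$ has positive residue exactly when it exceeds some unit $2^j$. So the class determines the sign of every ordinary integer polynomial in $z_p$ and the generators of $\mathbb F$. By quantifier elimination, its points are alike. ■

Choose a large set $L$, and semialgebraic sets $X\subseteq\mathsf U$ and $Y\subseteq\mathsf A$ with $z_p\in X\times Y$ for all $p\in L$, so that $\dim X+\dim Y$ is minimal. Write $e=\dim X$ and $e'=\dim Y$.

Given partitions of $X$ and $Y$ into Nash cells, Lemma 5.4 provides a large subset of $L$ that uses only one cell of each. By minimality, these cells have dimensions $e$ and $e'$. We call the passage to them *shrinking*.

After shrinking once, coordinate projections identify $X$ and $Y$ with open cells in $\Bbbk^e$ and $\Bbbk^{e'}$. Further shrinking lets us avoid a given lower-dimensional subset of either, or make a given semialgebraic function on either Nash. By Lemma 5.3, we have $e,e'\ge1$, and the Nash function $\Pi$ is not identically zero on $X\times Y$. So its zero set is nowhere dense.

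### 5.3 Walls

Let the *wall* $\mathcal W\subseteq X\times Y$ consist of the points that are limits both of low pairs and of high pairs of $X\times Y$. Then $\mathcal W\subseteq\mathsf H\cap\{\Pi=0\}$.

**Lemma 5.5** *Either $\mathcal F$ has a spike, or after shrinking there are finitely many pairs $(g,h)$ with the following properties. Each $g$ is a Nash function on $X$, and each $h$ is a non-constant Nash function on $Y$. No connected component of*
$$\Omega=\{(u,a)\in X\times Y\mid g(u)\ne h(a)\text{ for all the pairs }(g,h)\}$$
*contains both a low pair and a high pair.*

*Proof:* It suffices to arrange that $\mathcal W\cap\Omega$ has codimension at least two. Then each component of $\Omega$ stays connected when $\mathcal W$ is removed, and what remains is split into two disjoint relatively closed sets by the closures of the low and of the high pairs.

Decompose $\mathcal W$ into cylindrical Nash cells, with the coordinates of $a$ first. We treat each cell $W$ of codimension one in turn. If its projection to $Y$ has lower dimension, we avoid it by shrinking. Otherwise, its non-empty fibers $W_a$ are cells of dimension $e-1$. After permuting coordinates, write $u=(w,\zeta)\in\Bbbk^{e-1}\times\Bbbk$, so that $W$ is a Nash graph $\zeta=\psi(w,a)$ over an open set. Let $\mathbf n=\nabla_a\psi$, and let $\partial_\xi$ denote the derivative in $w$ along $\xi$.

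*Case 1: for some $\xi$, the vectors $\mathbf n$ and $\partial_\xi\mathbf n$ are linearly independent somewhere on $W$.* This is an open condition, and the closure of $\{\Pi=0\}\setminus W$ meets $W$ in a set of lower dimension. So we can find such a point, lying over $(w_0,a_0)$, near which $\{\Pi=0\}$ coincides with $W$. The signs are constant on each of the two local sides of $W$. Hence one side is low, say $\zeta<\psi$. Put
$$u(s)=\bigl(w_0+s\xi,\ \psi(w_0+s\xi,a_0)-s^2\bigr),$$
$$\Theta(s,a)=\psi(w_0+s\xi,a_0)-s^2-\psi(w_0+s\xi,a).$$
At $(0,a_0)$ we have $\Theta=\Theta_s=0$ and $\Theta_{ss}=-2$, and the $a$-gradients of $\Theta$ and $\Theta_s$ are independent. The implicit function theorem gives a Nash curve $a(t)$ through $a_0$ with $\Theta(t,a(t))=\Theta_s(t,a(t))=0$. On a short interval, $(u(t),a(t))\in W\subseteq\mathsf H$, and $\Theta(s,a(t))<0$ for all $s\ne t$. Rescale the interval to $[0,1]$, and apply Lemma 5.2 with $T=\bar b$.

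*Case 2: $\mathbf n$ and $\partial_\xi\mathbf n$ are always dependent.* After shrinking, we may assume that $W_a\neq\emptyset$ for all $a\in Y$, since otherwise $W$ is avoided. The polynomials vanishing on the cell $W_a$ form a prime ideal of height one, which is therefore principal. Let $\mathbf c(a)$ be the coefficient vector of its generator, with the first non-zero entry equal to $1$. Any non-empty open piece of $W_a$ determines $\mathbf c(a)$.

Fix a non-zero polynomial vanishing on $W$, and shrink $Y$ so that it is a non-zero polynomial in $u$ for each $a\in Y$. The generator divides it, and so has bounded degree. Thus $\mathbf c$ is semialgebraic, and we shrink $Y$ to make it Nash.

If $\mathbf c$ is constant, all the $W_a$ lie in one hypersurface, which we avoid by shrinking $X$. Otherwise let $h$ be a non-constant coordinate of $\mathbf c$. Then $\mathbf n$ cannot vanish on an open piece of $W$ over $Y$, since $\mathbf c$ would be constant on an open set. So, up to codimension two, we need only cover the part $W^\circ$ of $W$ over $Y$ where $\mathbf n\ne0$.

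Near a point of $W^\circ$, the direction $\mathbf n/\|\mathbf n\|$ does not depend on $w$. Hence, if $\psi(w,a(t))$ is constant along a short smooth path $a(t)$, then so is $\psi(w',a(t))$ for every $w'$ near $w$. The cells $W_{a(t)}$ then share an open piece, and $\mathbf c(a(t))$ is constant. This shows that, for each $u$, the function $h$ is locally constant on the manifold $\{a\mid(u,a)\in W^\circ\}$.

These manifolds have a bounded number of components. List the values of $h$ on them as semialgebraic functions $g_1(u),\dots,g_\nu(u)$, padding with zeros, and shrink $X$ to make these Nash. Every point of $W^\circ$ over $X$ satisfies $g_i(u)=h(a)$ for some $i$, as required. ■

### 5.4 Sliding the peak

Assume the second outcome of Lemma 5.5. Apply Lemma 5.4 to the parameters defining $X$, $Y$, $\mathsf H$ and all the pairs $(g,h)$. The points $z_p$, for $p\in L$, are now alike over a field $\mathbb F$ that has all scales.

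**Choosing two points.** For each pair $(g,h)$, let $\eta(u,a)=h(a)-g(u)$. There is $\eta_0\in\mathbb F$, possibly zero or negative, such that all the values $\eta(z_p)$ lie between $\eta_0$ and $2\eta_0$.

If $\eta_0\ne0$, evaluate the extension of $h$ at the corresponding $e'$ coordinates of $\hat z_p$. By (R2), the result $\hat h_p$ has residue $h(a_p)$. Color $p$ by $\lfloor10\hat h_p/|\eta_0|\rfloor\bmod b$, and keep the largest color class. These colorings are internal, so $L$ remains large.

By minimality, no $h(a_q)$ is constant as $q$ ranges over a large subset of $L$. Moreover, the finitely many level sets through a given $a_p$ together have dimension less than $e'$. So Lemma 5.3 yields $p,q\in L$ such that $(u_p,a_q)$ and $(u_q,a_p)$ are low, and $\Delta=h(a_q)-h(a_p)\ne0$ for every $h$. By the coloring, each pair $(g,h)$ satisfies
$$0<|\Delta|\le|\eta_0|/10\qquad\text{or}\qquad|\Delta|\ge(\bar b-1)|\eta_0|/10.\tag{3}$$

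**Joining them.** For each $h$, choose $\rho_h\in\mathbb F$ with $\Delta/\rho_h\in[1,2]$. Consider the set of $z\in\mathsf H\cap(X\times Y)$ at which every $\eta$ lies between its $\eta_0$ and $2\eta_0$. Append the coordinates $h(a)/\rho_h$ to these points, and call the resulting set $E$. The images of $z_p$ and $z_q$ in $E$ are alike, and their distance is bounded by an ordinary integer. So Lemma 4.2, with a small enough $\epsilon$, gives a Nash path $z(s)=(u(s),a(s))$ in $\mathsf H\cap(X\times Y)$, from $z_p$ to $z_q$, along which
$$|\eta_0|\le|\eta(z(s))|\le2|\eta_0|\qquad\text{and}\qquad\frac12\le\frac1\Delta\,\frac{d}{ds}h(a(s))\le\frac32 .$$

Let $T=\bar b/100$ and $|s-t|\ge1/T$. We have
$$h(a(t))-g(u(s))=\eta(z(s))+\bigl[h(a(t))-h(a(s))\bigr].$$
In the first case of (3), the bracket has absolute value less than $|\eta_0|$. In the second, its absolute value is at least $|\Delta|/(2T)>2|\eta_0|$. Either way the sum is non-zero.

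So $(s,t)\mapsto(u(s),a(t))$ maps both triangles $\{t-s\ge1/T\}$ and $\{s-t\ge1/T\}$ into $\Omega$. Each triangle is connected, and has a corner mapped to a low pair. By Lemma 5.5, every pair in their images is low or has $\Pi=0$.

**Removing the zeros of $\Pi$.** The function $\Pi(u(s),a(t))$ is Nash, and is non-zero at $(0,1)$. Its zero set therefore has dimension at most one. By cell decomposition, there is an interval $I$ of non-infinitesimal length over which the zeros form finitely many graphs $s=\chi_j(t)$, with each $|\chi_j(t)-t|$ monotone.

For each $j$ in turn, examine $|\chi_j(t)-t|$ at the midpoint of $I$. If it is infinitesimal, keep the half of $I$ where it is smaller. Otherwise keep the half where it is larger. Finally, shorten $I$ to a closed interval of rational length, less than all the non-infinitesimal midpoint values.

All the zeros in $I\times I$ now satisfy $|s-t|\le\iota$, for a single infinitesimal $\iota\ge1/T$. After rescaling $I$ to $[0,1]$, the path satisfies Lemma 5.2 with the infinite parameter $|I|/(2\iota)$. So $\mathcal F$ has a spike, which proves Proposition 5.1. ■

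### 5.5 The coreset

**Theorem 5.6** *Let $\mathcal F$ be a semialgebraic family without a spike. Every set of $b$-bit points has an $\varepsilon$-coreset of size $\varepsilon^{-2}2^{O(\sqrt{b\log b})}$.*

*Proof:* Use $\Phi_K$ with $\beta=\lceil\sqrt{b\log b}\,\rceil$. Both $C=2^{K\beta}$ and $m=\lfloor b^{Kb/\beta}\rfloor+1$ are $2^{O(\sqrt{b\log b})}$. Apply Lemma 3.3, noting that $\log n=O(b)$. ■

**Remark 5.7** Continuity was not used in this section. If $f$ takes only the values $0$ and $1$, then a $1$-isolated set is $C$-isolated for every $C$. Taking $\beta=b$, such a family without a spike has coresets of size $b^{O(1)}/\varepsilon^2$.

## 6 A matching lower bound

For $v\in\mathbb R^3$ with $v_1\ne0$, let
$$G(v)=4v_1v_3-3v_2^2-v_1^4,\qquad E(v)=\max\bigl(0,|v_2|-3v_1^2\bigr),$$
$$\Psi_0(v)=\frac{1+|G(v)|}{v_1^4}+\frac{E(v)}{v_1^2}.$$
Put $\Psi=\min(1,\Psi_0)$, and $\Psi=1$ when $v_1=0$. Since $\Psi=1$ whenever $|v_1|\le1$, this function is continuous. Let $\mathcal F_\Psi$ be the family of its translates, $f(x,y)=\Psi(x-y)$.

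The function is designed to be small on long chords of the moment curve $\gamma(s)=(s,s^2,s^3)$. If $v=\gamma(s)-\gamma(t)$, then $v_2=(s+t)v_1$ and $4v_3=(3(s+t)^2+v_1^2)v_1$, so $G(v)=0$. If moreover $s,t>0$ differ by a factor of at least two, then $s+t\le3|s-t|$, so $E(v)=0$.

**Lemma 6.1** $N_{\mathcal F_\Psi}(b,1/2)\ge2^{\Omega(\sqrt{b\log b})}$.

*Proof:* Let $q$ be a large integer and $\ell=\lfloor q/(2\log q)\rfloor$. For each word $w\in\{1,\dots,q\}^\ell$, set
$$p_w=\sum_{i=1}^{\ell}\gamma\bigl(4^{qi}\,2^{w_i}\bigr).$$
These are $n=q^\ell\in[2^{q/2}/q,\,2^{q/2}]$ integer points of $O(q\ell)=O(q^2/\log q)$ bits.

Let $i$ be the highest position where $w$ and $w'$ differ, and let $s,t$ be the two arguments of $\gamma$ there. They differ by a factor of at least two, and $\lambda=|s-t|\ge2\cdot4^{qi}$. The lower positions change coordinate $j$ of $p_w-p_{w'}$ by at most $2(2^{-q}4^{qi})^j\le2^{-q}\lambda^j$.

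Divide coordinate $j$ by $\lambda^j$, which preserves $G/v_1^4$ and $E/v_1^2$. The difference is then within $O(2^{-q})$ of a bounded vector with $|v_1|=1$ and $G=E=0$. As $\lambda^{-4}\le2^{-q}$, we get $\Psi(p_w-p_{w'})=O(2^{-q})$, whereas $\Psi(0)=1$. So the set is $6n$-isolated. Take $q$ to be a small constant times $\sqrt{b\log b}$, and apply Lemma 3.2. ■

**Lemma 6.2** *The family $\mathcal F_\Psi$ has no spike.*

*Proof:* Suppose that it has one, and let $T\to\infty$, passing to subsequences freely. Write $v(s,t)=x(s)-y(t)$. Apply Observation 2.3 to $v_1(s,s)$ and $x_1(s)$. Each of $|v_1(s,s)|$ and $|x_1'(s)|$ is identically zero on $I_T$, or its logarithm has total variation $O(\log T)$ there. So on some subinterval of length $T^{-1/2}$, each is zero or varies by a factor $1+o(1)$. Rescale this subinterval to $[0,1]$. For $|s-t|\ge T^{-1/2}$ we then have $v_1(s,t)\neq0$ and
$$\Psi_0(v(s,t))<\Psi(v(t,t))/T\le1/T.\tag{4}$$
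Let $\sigma=x_1(1)-x_1(0)$ and $\rho=v_1(0,0)$. They are not both zero, since their sum is $v_1(1,0)$.

*Case 1: $\rho/\sigma\to0$.* For rational $s\ne t$ we have $v_1(s,t)/\sigma\to s-t$. By (4), the numbers $v_j(s,t)/\sigma^j$ are bounded. So we may assume that they converge, for all such $s,t$, to limits $v^*_j(s,t)$. These satisfy $|v^*_2|\le3(s-t)^2$ and $G(v^*)=0$.

The difference $v^*_j(s,t)-v^*_j(s',t)=\lim\,(x_j(s)-x_j(s'))/\sigma^j$ does not depend on $t$. For $j=2$, taking $t$ to be the midpoint bounds its absolute value by $\frac32(s-s')^2$. Subdividing $[s,s']$ shows that it is zero. So $v^*_2(s,t)$ does not depend on $s$, and letting $s\to t$ gives $v^*_2=0$. Hence $v^*_3=(s-t)^3/4$. But $(s-t)^3-(s'-t)^3$ depends on $t$, a contradiction.

*Case 2: $\sigma=O(\rho)$.* Take the parameters $s_i=iT^{-1/2}$ for $i=1,\dots,38$. A subscript $ij$ denotes evaluation at $v(s_i,s_j)$. Let $H_{ij}=\Psi_0(v(s_i,s_j))$, and then divide the three coordinates of $x$ and $y$ by $\rho$, $\rho^2$ and $\rho^3$, respectively. In the new coordinates $v_1=1+o(1)$ at every pair, and
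$$H_{ij}=(1+o(1))\bigl(\rho^{-4}+|G_{ij}|+E_{ij}\bigr).$$
By (4), $H_{ij}=o(H_{jj})$ for $i\ne j$. In particular, $\rho^{-4}=o(H_{jj})$.

There are $35$ monomials of degree at most four in $x$, so the matrix $(G_{ij}/H_{jj})$ has rank at most $35$. We may assume that it converges, and its limit is diagonal. Hence three indices have $G_{jj}=o(H_{jj})$, and so $E_{jj}=(1+o(1))H_{jj}$. For two of them, say $1$ and $2$, the diagonal values of $v_2$ have the same sign. By symmetry, assume that it is positive.

Let $Z=v_2-3v_1^2$ and $z=\max(Z_{11},Z_{22})$. Then $Z_{11},Z_{22}>0$, while $Z_{12},Z_{21}\le o(z)$, and $G=o(z)$ at all four pairs. Write $\square\varphi=\varphi_{11}+\varphi_{22}-\varphi_{12}-\varphi_{21}$, and let
$$\mu=\bigl(x_1(s_1)-x_1(s_2)\bigr)\bigl(y_1(s_1)-y_1(s_2)\bigr)=o(1).$$
Direct expansion gives $\square v_2=\square v_3=0$, $\square v_1^2=-2\mu$, and $\square v_1^3=-(6+o(1))\mu$. Thus $6\mu=\square Z\ge(1-o(1))z>0$. It follows that $Z=O(\mu)$ and $G=o(\mu)$ at all four pairs. Now apply $\square$ to the identity
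$$v_3=7v_1^3+\frac92v_1Z+\frac{3Z^2+G}{4v_1}.$$
We get $0=(-42+27+o(1))\mu$, a contradiction. ■

Together with Theorem 5.6, the two lemmas give the following.

**Theorem 6.3** *The continuous semialgebraic family $\mathcal F_\Psi$ on $\mathbb R^3$ satisfies $N_{\mathcal F_\Psi}(b,1/2)=2^{\Theta(\sqrt{b\log b})}$.*

## 7 Deciding the dichotomy

Definition 2.1 quantifies over maps of unbounded complexity, so Tarski's algorithm does not apply to it directly. However, Proposition 5.1 provides a certificate for the absence of a spike. For an earlier decidability result on the asymptotic behavior of semialgebraic predicates, see Bukh and Matoušek [BM14].

**Theorem 7.1** *There is an algorithm that, given a formula with rational coefficients defining a continuous semialgebraic family, decides whether the family has a spike.*

*Proof:* Run two searches in parallel. The first enumerates formulas over $\mathbb Q$, and uses Tarski's algorithm to test whether one defines a $T$-spike for every $T\ge2$. Semialgebraic choice needs no new parameters, so this search halts exactly when there is a spike.

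The second enumerates proofs in Zermelo set theory with choice, and halts on a proof of $\Phi_K$ for some numeral $K$. These axioms hold in $V_{\omega+\omega}$, so in that case $\Phi_K$ is true. It implies the bound of Theorem 5.6, and by Theorem 3.4 there is no spike.

Suppose that the second search never halts. By the compactness theorem, the theory has a model in which $\Phi_K$ fails for an infinite $K$. Sections 5.1–5.4 apply unchanged to this model. They use only that its reals form a real closed field, together with Lemma 4.1, the sign-pattern bound, elementary arithmetic and counting for its finite sets, and overspill. The last follows from induction, and the others are theorems of the theory. So there is a spike, and the first search halts. ■

## 8 Conclusions

For continuous semialgebraic families in fixed dimension, a single decidable condition determines whether inputs of bounded precision have subpolynomial coresets. Among the families that do, the largest possible size at error $1/2$ is $2^{\Theta(\sqrt{b\log b})}$.

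Our proof gives no useful estimate of the constants in terms of $d$ and the degrees, and the decision procedure is far from efficient. It would be good to improve both. It also remains open to characterize the families with coresets of size $b^{O(1)}$, and to find which growth rates occur between $b^{O(1)}$ and $2^{\Theta(\sqrt{b\log b})}$.
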